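\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage[margin=1.05in]{geometry}
\usepackage{enumitem}
\usepackage{xcolor}
\usepackage[colorlinks=true,linkcolor=blue!50!black,citecolor=blue!50!black,urlcolor=blue!50!black]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Ps}{\mathcal P_s}
\newcommand{\Ent}{\mathrm H}
\newcommand{\Es}{\mathcal E}
\newcommand{\dd}{\,\mathrm d}

\title{A Brenier theorem for the Poisson process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
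\maketitle

\begin{abstract}
We consider quadratic optimal transport between stationary point processes of unit intensity on $\R^d$. The cost is the mean squared displacement per point, and the joint law of the two processes is part of the unknown. We prove that any such process at finite distance from the Poisson process has a unique optimal matching with it, in law. If the process also has finite specific entropy, this matching is deterministic: for some Borel map $T$, each point $x$ of the configuration $\xi$ is sent to $x+T(\xi-x)$.
The proof rests on a two-map transport inequality which needs no curvature. The same argument shows that the Jordan--Kinderlehrer--Otto scheme with step $\tau$, started from any law of finite specific entropy, proceeds by deterministic maps and stays within $O(\sqrt\tau)$ of the Brownian evolution. For an arbitrary target at finite distance, an optimal matching from a source of finite specific entropy is determined by the source configuration and an independent sample of the matched pairs, of arbitrarily small density.
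Counterexamples show that a map need not exist if the entropy assumption is dropped, or if the target is not Poisson.
\end{abstract}

\section{Introduction}

This paper deals with the analogue of Brenier's theorem \cite{Brenier} for infinite systems of points. In $\R^m$, the optimal plan for the quadratic cost is unique as soon as one marginal has a density, and it is a map from that marginal. We ask what remains of these two statements for stationary point processes at finite transport distance. We show that uniqueness holds whenever one marginal is the Poisson process, and that the plan is a map onto the Poisson process whenever the other marginal has finite specific entropy. We first describe these results and where they come from. Further conventions are collected in the Notation section.

Let $\Ps$ be the set of laws of stationary point processes of intensity one on $\R^d$, and let $\Pi\in\Ps$ be the Poisson law. A \emph{matching} from $P\in\Ps$ to $Q\in\Ps$ is a point process $M$ of pairs $(x,y)$, stationary under simultaneous translations, whose first and second coordinates form processes of laws $P$ and $Q$. Set
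\begin{equation}\label{eq:W}
 W_2^2(P,Q)=\inf_M\|y-x\|^2,\qquad
 \|y-x\|^2=\E\sum_{(x,y)\in M,\ x\in[0,1]^d}|y-x|^2 .
\end{equation}
A matching is \emph{optimal} if it has finite cost and attains the infimum. This extended distance was introduced by Erbar, Huesmann, Jalowy and M\"uller \cite{EHJM}. (They allow mass to split, which does not change the infimum.) They proved that the specific entropy $\Es$, that is, the entropy relative to $\Pi$ per unit volume, is displacement convex, and that its gradient flow is the evolution by independent Brownian motions.

The classical proofs of Brenier's theorem do not apply to \eqref{eq:W}. Distinct ergodic laws are mutually singular, so there is no reference measure for which a convex potential could be differentiated almost everywhere. Moreover, the cost and the specific entropy are both affine under mixtures, so neither gives uniqueness by linear interpolation.

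Our starting point is the recent work of Gozlan, Malamut and Waldspurger \cite{GMW}. They obtain a sharp Talagrand inequality along Wasserstein geodesics between strongly log-concave measures, which strengthens a Poincar\'e estimate of Han and Zhu (see \cite{HanZhu}). Their tool is the two-map inequality of Kolesnikov \cite{Kolesnikov}: if $T_0,T_1$ are the Brenier maps from a common source $\eta$ to $\mu$ and $\nu$, and $\mu$ is $\kappa$-strongly log-concave, then
\begin{equation}\label{eq:Kol}
 \int|T_0-T_1|^2\dd\eta\leq\frac2\kappa\,\Ent(\nu\mid\mu).
\end{equation}
As explained in \cite{GMW}, this follows from convexity of entropy along generalized geodesics. Since \eqref{eq:Kol} compares maps and does not involve the dimension, it is well suited to infinite volume. Kolesnikov and Zaev \cite{KZ} used a companion inequality to construct equivariant optimal maps from a class of stationary sequences to Gaussian white noise, by comparing the Brenier map of a large block with those of smaller blocks. See \cite{RS} for explicit optimal couplings of stationary sequences.

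For the Poisson process, both ingredients of that argument are missing. There is no curvature, and no inequality of the form $W_2^2(\cdot,\Pi)\leq C\Es$: the even mixture of the Poisson laws of intensities $1\pm\varepsilon$ has finite specific entropy and cannot be matched to $\Pi$ at all. Also, maps that act block by block need not be optimal, since points may cross the boundaries of the blocks.

\medskip

Our main result is Theorem~\ref{thm:main}. For every $P\in\Ps$ with $W_2(P,\Pi)<\infty$, the optimal matching from $P$ to $\Pi$ is unique in law. No ergodicity, mixing or regularity of $P$ is assumed. If in addition $\Es(P)<\infty$, then this matching is \emph{induced by a map}, which means that
\begin{equation}\label{eq:map}
 M=\bigl\{(x,\,x+T(\xi-x)):x\in\xi\bigr\},\qquad \xi\sim P,
\end{equation}
for a Borel map $T$ from configurations to $\R^d$. In dimension $d\geq3$, this applies for instance to every determinantal process of unit intensity with a translation invariant Hermitian kernel, see Remark~\ref{rem:examples}. The case $W_2(P,\Pi)=\infty$, which is common when $d\leq2$, is not covered.

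The substitute for \eqref{eq:Kol} is Proposition~\ref{prop:two-map}, in which the strong convexity comes from the transport cost instead of the reference measure. It does not require $P$ to be at finite distance from $\Pi$. For $\Es(P)<\infty$ and $\tau>0$, it says that $Q\mapsto W_2^2(P,Q)+2\tau\Es(Q)$ has a unique minimizer, reached by a map $T_\tau$, and that every optimal matching from $P$ to any $Q$ satisfies
\begin{equation}\label{eq:intro-two-map}
 \|y-x-T_\tau(\xi-x)\|^2\leq W_2^2(P,Q)+2\tau\Es(Q)
 -\min_{R\in\Ps}\bigl\{W_2^2(P,R)+2\tau\Es(R)\bigr\}.
\end{equation}
We deduce in Corollary~\ref{cor:JKO} that the scheme of Jordan, Kinderlehrer and Otto \cite{JKO} started from such a $P$ moves the points deterministically, and approximates the Brownian evolution uniformly in time.

\medskip

A weaker form of Brenier's theorem holds for all targets at finite distance. By Theorem~\ref{thm:sparse}, an optimal matching whose source has finite specific entropy can be recovered from the source configuration and from an independent sample of its pairs, however small the sampling probability. This applies in particular when the source is Poisson. In that case the sample cannot be dispensed with, as one of our counterexamples shows.

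These results should be distinguished from those of Huesmann and Sturm \cite{HS} and Huesmann \cite{Huesmann}, where the joint law of the two random measures is prescribed and one of them has a Lebesgue density. They also differ from transport on configuration space at finite total cost \cite{Decreusefond}. Ergodic theory produces Poisson factors of many stationary systems \cite{OW}, but does not single one out. The factor \eqref{eq:map} is characterized by a variational problem, and so it inherits the Euclidean symmetries of $P$.

Several ideas in the proofs are borrowed. The finite dimensional input is the convexity of entropy along generalized geodesics \cite{AGS}, which extends McCann's theorem \cite{McCann}. Passing through large boxes to transport point processes goes back to \cite{EHL,EHJM}. Our use of entropy and non-branching in Lemma~\ref{lem:zero} is modelled on the arguments of Gigli \cite{Gigli} and Cavalletti and Huesmann \cite{CH} for metric measure spaces. Lemma~\ref{lem:pinning} uses Kieffer's random order \cite{Kieffer} and is close to the sparse observation method of Montanari \cite{Montanari}. The additional step is to record the sampled displacements as colours carried by the points. These colours have small entropy, yet they force the generalized geodesic obtained from large boxes to be close to a prescribed one.

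Section~\ref{sec:main} derives the main theorem from convexity of $\Es$ along generalized geodesics. Section~\ref{sec:convex} constructs one generalized geodesic along which convexity holds. Section~\ref{sec:sparse} proves the sampling theorem, and extends convexity to all generalized geodesics whose base has finite specific entropy. The counterexamples are in Section~\ref{sec:counter}.

\subsection*{Notation}
Configurations are locally finite integer-valued measures, with the vague topology. We write them as sets, but multiple points are allowed. The symbol $\sim$ also denotes equality in law.

Let $A$ be a finite set of colours. An \emph{array} is a point process on $(\R^d)^k\times A$, stationary under simultaneous translation of the $k$ positions, whose first positions have intensity one. Colours are omitted when $|A|=1$. We name an array by its generic atom, such as $(x,y,a)$, and use brackets for \emph{projections}. Thus $[x]$, $[x,y]$ and $[(x+y)/2,a]$ are the point processes obtained by applying the indicated map to every atom. The positions in a projection are always affine combinations of the original ones.

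In the coordinates $(x_1,v,a)$, with $v=(x_j-x_1)_{j\geq2}$, the intensity measure of an array is $\mathrm dx_1\otimes m$ for a probability measure $m$. We write $\|\cdot\|$ for the norm of $L^2(m)$, in agreement with \eqref{eq:W}. Adding a function of $v$ to $x_1$ preserves $\mathrm dx_1\otimes m$. Hence every projection is again an array, and $\|\cdot\|$ does not depend on which position comes first.

Two arrays which have a projection of the form $[x]$ or $[x,a]$ with the same law can be \emph{glued} along it. One samples them conditionally independently given this projection, and joins the atoms lying above the same point, using independent uniform bijections at multiple points. The result is an array. In particular, $W_2$ satisfies the triangle inequality.

Let $\Lambda_n=(0,n)^d$. For a coloured point process $\eta$, we denote by $\Ent_n(\eta)$ the relative entropy of the law of $\eta|_{\Lambda_n}$ with respect to the unit Poisson process on $\Lambda_n$ with independent uniform colours. If $\eta$ is stationary, its specific entropy is
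\begin{equation}\label{eq:specific}
 \Es(\eta)=\lim_{n\to\infty}n^{-d}\Ent_n(\eta)=\sup_n n^{-d}\Ent_n(\eta),
\end{equation}
see \cite{GZ} or Lemma~\ref{lem:local} below. We also write $\Es(P)$, $\Es[x,a]$, and so on. By \eqref{eq:specific}, $\Es$ is lower semicontinuous for convergence in law, it vanishes on $\Ps$ only at $\Pi$, and a process of finite specific entropy is simple. Convergence in $W_2$ implies convergence in law, since $\E|\sum\varphi(x)-\sum\varphi(y)|\leq\|\nabla\varphi\|_{L^1}\|y-x\|$ for every matching and every $\varphi\in C_c^1(\R^d)$.

Finally, if a stationary marking of a simple process $\xi$ is almost surely a measurable function of $\xi$, then the mark at $x\in\xi$ has the form $T(\xi-x)$ for a Borel map $T$.\footnote{\label{fn:Palm}Let the marked process be $M=\Psi(\xi)$, and let $\mathbb P^0$ be its Palm law. The refined Campbell theorem \cite[Chapter~9]{LP} gives $\int\mathbb P^0(M+v\neq\Psi(\xi+v))\dd v=0$. Fixing a value of $v$ for which the integrand vanishes, we see that the mark at the origin is $\mathbb P^0$-almost surely a Borel function $T(\xi)$. A second application of Campbell's theorem gives the claim.}

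\section{Optimal maps to the Poisson process}\label{sec:main}

This section is devoted to the following statement and to the two-map inequality behind it.

\begin{theorem}[Brenier theorem for the Poisson process]\label{thm:main}
Let $d\geq1$, and let $P\in\Ps$ satisfy $W_2(P,\Pi)<\infty$. Then there is an optimal matching from $P$ to $\Pi$, and its law is unique. If moreover $\Es(P)<\infty$, this matching is induced by a map.
\end{theorem}

The main ingredient is the next theorem, whose two parts are proved in Sections~\ref{sec:convex} and~\ref{sec:sparse}. In an array $(x,y_0,y_1)$, we write $y_\lambda=(1-\lambda)y_0+\lambda y_1$.

\begin{theorem}[Convexity along generalized geodesics]\label{thm:convex}
Let $M_0,M_1$ be optimal matchings with the same source law $P\in\Ps$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item There is an array $(x,y_0,y_1)$ with $[x,y_i]\sim M_i$ for $i=0,1$, such that
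\begin{equation}\label{eq:convex}
 \Es[y_\lambda]\leq(1-\lambda)\Es[y_0]+\lambda\Es[y_1],\qquad\lambda\in(0,1).
\end{equation}
\item If $\Es(P)<\infty$, then \eqref{eq:convex} holds for every array with $[x,y_i]\sim M_i$ for $i=0,1$.
\end{enumerate}
\end{theorem}

Part (i) will give uniqueness in law. It says nothing about maps, because when $M_0=M_1$ it is satisfied by $y_0=y_1$. The existence of a map will come from part (ii), applied to two conditionally independent copies of one matching.

Let $F:[0,\infty]\to[0,\infty]$ be convex, non-decreasing and lower semicontinuous, with $F(\infty)=\infty$. For a matching $M=(x,y)$ with source law $P$, set
\[
 J(M)=\|y-x\|^2+F(\Es[y]),
\]
and let $J_*$ be the infimum of $J$ over these matchings.

\begin{proposition}[Two-map inequality without curvature]\label{prop:two-map}
Assume that $J_*<\infty$. Then $J$ has a minimizer, which is unique in law. If moreover $\Es(P)<\infty$, the minimizer is induced by a map $T$, and every optimal matching $M_1=(x,y_1)$ with source $\xi\sim P$ satisfies
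\begin{equation}\label{eq:two-map}
 \|y_1-x-T(\xi-x)\|^2\leq J(M_1)-J_*.
\end{equation}
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:compact} below, a minimizing sequence has a subsequence which converges in law, together with its projections, to a matching $M_0$ with source law $P$. Both terms of $J$ are lower semicontinuous, so $M_0$ is a minimizer. Every minimizer is an optimal matching between its marginals.

Let $M_1$ be an optimal matching with source law $P$ and $J(M_1)<\infty$. Consider any array $(x,y_0,y_1)$ with $[x,y_i]\sim M_i$ which satisfies \eqref{eq:convex}. The identity
\[
 \|y_\lambda-x\|^2=(1-\lambda)\|y_0-x\|^2+\lambda\|y_1-x\|^2-\lambda(1-\lambda)\|y_0-y_1\|^2
\]
and the assumptions on $F$ give
\[
 J_*\leq J([x,y_\lambda])\leq(1-\lambda)J_*+\lambda J(M_1)-\lambda(1-\lambda)\|y_0-y_1\|^2.
\]
After subtracting $J_*$, we divide by $\lambda$ and send $\lambda$ to $0$. This yields
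\begin{equation}\label{eq:gap}
 \|y_0-y_1\|^2\leq J(M_1)-J_*.
\end{equation}
Such an array exists by Theorem~\ref{thm:convex}(i). If $M_1$ is a minimizer, we obtain $y_0=y_1$, so $M_0\sim M_1$.

Now suppose that $\Es(P)<\infty$, and glue two copies of $M_0$ along $\xi=[x]$. By Theorem~\ref{thm:convex}(ii), inequality \eqref{eq:gap} applies to this array, so the two copies coincide. They are conditionally independent given $\xi$, and hence the conditional law of $M_0$ given $\xi$ is a Dirac mass. Since $\xi$ is simple, $M_0$ has the form \eqref{eq:map}, by footnote~\ref{fn:Palm}. Then \eqref{eq:gap} becomes \eqref{eq:two-map}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Proposition~\ref{prop:two-map} with $F(0)=0$ and $F(e)=\infty$ for $e>0$. As $\Es$ vanishes only at $\Pi$, we have $J_*=W_2^2(P,\Pi)$, and the minimizers of $J$ are the optimal matchings from $P$ to $\Pi$.
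\end{proof}

\begin{remark}\label{rem:examples}
The two assumptions of Theorem~\ref{thm:main} can be checked on correlation functions. Suppose that these satisfy $\rho_k\leq C^k$ for all $k$, with $C\geq1$. The Janossy densities are bounded by the correlation functions, so the density of $\xi|_{\Lambda_n}$ with respect to the Poisson law is at most $e^{n^d}C^{\xi(\Lambda_n)}$. Thus $\Es(P)\leq1+\log C$.

When $d\geq3$, a process in $\Ps$ with an integrable truncated pair correlation is at finite $W_2$ distance from the uniformly shifted lattice \cite{LRY}. This includes $\Pi$, so any such process is at finite distance from $\Pi$.

A determinantal process of unit intensity with Hermitian kernel $K(x-y)$ has $\rho_k\leq1$ by Hadamard's inequality, and its truncated pair correlation $-|K|^2$ is integrable. For $d\geq3$, it therefore has a unique optimal map to the Poisson process.
\end{remark}

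We turn to the choice $F(e)=2\tau e$, for which \eqref{eq:two-map} is \eqref{eq:intro-two-map}. Let $S_tP$ be the law obtained by adding to the points independent centred Gaussian vectors of covariance $2tI$. With this normalization of time, the evolution variational inequality of \cite{EHJM} reads
\begin{equation}\label{eq:EVI}
 W_2^2(S_tP,R)\leq W_2^2(P,R)+2t\bigl(\Es(R)-\Es(S_tP)\bigr),
\end{equation}
for $P,R\in\Ps$ such that $W_2(P,R)$ and $\Es(R)$ are finite. It is used only in the next corollary.

\begin{corollary}[Deterministic approximation of the Brownian evolution]\label{cor:JKO}
Let $d\geq1$, let $\tau>0$, and let $P_0\in\Ps$ satisfy $\Es(P_0)<\infty$. The recursion
\[
 P_{k+1}=\operatorname*{arg\,min}_{Q\in\Ps}\bigl\{W_2^2(P_k,Q)+2\tau\Es(Q)\bigr\}
\]
defines a unique sequence. The optimal matching from $P_k$ to $P_{k+1}$ is unique in law and induced by a map, and
\[
 \sup_{k\geq0}W_2^2(P_k,S_{k\tau}P_0)\leq2\tau\Es(P_0).
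\]
\end{corollary}

\begin{proof}
Comparison with $Q=P_k$ shows that $J_*<\infty$ and $\Es(P_{k+1})\leq\Es(P_k)$. Thus Proposition~\ref{prop:two-map} applies at every step and gives the first assertions. Put $R_k=S_{k\tau}P_0$. Taking $R=P$ in \eqref{eq:EVI} shows that $\Es(R_k)\leq\Es(P_0)$. If $W_2(P_k,R_k)$ is finite, then \eqref{eq:two-map} and \eqref{eq:EVI} give in turn
\begin{align*}
 W_2^2(P_{k+1},R_k)&\leq W_2^2(P_k,R_k)+2\tau\bigl(\Es(R_k)-\Es(P_{k+1})\bigr),\\
 W_2^2(P_{k+1},R_{k+1})&\leq W_2^2(P_{k+1},R_k)+2\tau\bigl(\Es(P_{k+1})-\Es(R_{k+1})\bigr).
\end{align*}
By induction, $W_2^2(P_k,R_k)\leq2\tau(\Es(P_0)-\Es(R_k))$.
\end{proof}

\section{Entropy along generalized geodesics}\label{sec:convex}

We prove Theorem~\ref{thm:convex}(i) for coloured points, as this generality is needed in Section~\ref{sec:sparse}. A coloured matching $(x,y,a)$ is called optimal if $[x,y]$ is optimal. We write $x_t=(1-t)x+ty$.

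\begin{proposition}[Entropy bounds with colours]\label{prop:colour}
\leavevmode
\begin{enumerate}[label=\textup{(\alph*)}]
\item Every optimal coloured matching $(x,y,a)$ satisfies
\begin{equation}\label{eq:MCP}
 \Es[x_t,a]\leq\Es[x,a]+d\log\frac1{1-t},\qquad t\in(0,1).
\end{equation}
\item Let $M_0,M_1$ be optimal coloured matchings whose projections $[x,a]$ have the same law. There is an array $(x,y_0,y_1,a)$ with $[x,y_i,a]\sim M_i$ for $i=0,1$, such that
\[
 \Es[y_\lambda,a]\leq(1-\lambda)\Es[y_0,a]+\lambda\Es[y_1,a],\qquad\lambda\in(0,1).
\]
\end{enumerate}
\end{proposition}

Theorem~\ref{thm:convex}(i) is the case $|A|=1$ of (b). Optimizing in large boxes will produce some stationary matchings which satisfy these bounds. To identify them with the given ones, we stop slightly before the end of the geodesics, where optimal matchings are automatically unique.

\subsection{Compactness, truncation and non-branching}

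\begin{lemma}\label{lem:compact}
Let $M_n$ be point processes on $(\R^d)^k\times A$ with intensity measures at most $\mathrm dx_1\otimes m_n$, where $m_n$ has mass at most one and $\sup_n\int|v|^2\dd m_n<\infty$. Along a subsequence, $M_n$ converges in law to a point process $M$, and every projection of $M_n$ converges in law to that of $M$. If $M$ is an array, it satisfies $\|x_i-x_j\|^2\leq\liminf\int|x_i-x_j|^2\dd m_n$ along this subsequence.
\end{lemma}

\begin{proof}
The intensity bound gives tightness of $(M_n)$, and $(m_n)$ is tight as well. We may thus assume that $M_n\to M$ in law and $m_n\to m$ weakly. By Fatou's lemma, the intensity measure of $M$ is at most $\mathrm dx_1\otimes m$. This gives the last assertion.

Let $\pi$ be a projection and let $\varphi$ be continuous with compact support. Take a continuous cutoff $0\leq\chi_R\leq1$ with compact support, equal to $1$ for $|v|\leq R$. The sum of $\chi_R(v)\,\varphi\circ\pi$ over the atoms is a vaguely continuous function of the configuration. For $M_n$, it differs from the sum of $\varphi\circ\pi$ by at most $C_\varphi\,m_n(|v|>R)$ in $L^1$, and the same holds for $M$ and $m$. These errors tend to $0$ uniformly as $R\to\infty$, so the projections converge in law.
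\end{proof}

In particular, the infimum in \eqref{eq:W} is attained whenever it is finite.

\begin{lemma}\label{lem:local}
The limit and the supremum in \eqref{eq:specific} agree. Moreover, let $\eta_n$ be coloured point processes in $\Lambda_n$, and let $U_n$ be uniform on $\Lambda_n$ and independent of $\eta_n$. If $\eta_n-U_n$ converges in law to $\eta$ along a subsequence, then $\eta$ is stationary and, along this subsequence,
\[
 \Es(\eta)\leq\liminf n^{-d}\Ent_n(\eta_n).
\]
\end{lemma}

\begin{proof}
Fix $L<n$. For $\theta\in[0,L)^d$, the cubes $z+\Lambda_L$ with $z\in(\theta+L\Z^d)\cap\Lambda_{n-L}$ are disjoint and contained in $\Lambda_n$. The Poisson process is independent on disjoint sets, so $\Ent_n(\eta_n)\geq\sum_z\Ent_L(\eta_n-z)$. Averaging over $\theta$ and using convexity of relative entropy, we get
\[
 \Ent_n(\eta_n)\geq\Bigl(\frac{n-L}{L}\Bigr)^d\,\Ent_L(\eta_n-V_n),
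\]
where $V_n$ is uniform on $\Lambda_{n-L}$ and independent of $\eta_n$. For the restrictions of a stationary process, this proves \eqref{eq:specific}.

In general, the laws of $V_n$ and of any fixed translate of $U_n$ approach that of $U_n$ in total variation. Hence $\eta$ is stationary and $\eta_n-V_n\to\eta$ in law. Lower semicontinuity of relative entropy gives $\liminf n^{-d}\Ent_n(\eta_n)\geq L^{-d}\Ent_L(\eta)$ for every $L$.
\end{proof}

The next lemma shows that deleting a few points has a small entropy cost, whatever rule is used to choose them.

\begin{lemma}\label{lem:delete}
Let $\eta'\subset\eta$ be random coloured configurations in $\Lambda_n$ with $\E|\eta|<\infty$. For every $p\in(0,1)$,
\[
 \Ent_n(\eta')\leq\Ent_n(\eta)+pn^d+\E|\eta\setminus\eta'|\,\log\frac1p.
\]
\end{lemma}

\begin{proof}
Compare $(\eta,\eta')$ with the pair formed by the Poisson process and its thinning, in which each point is deleted independently with probability $p$. For this reference pair, given the first entry, any subconfiguration with $k'$ retained and $k''$ deleted points has probability at least $(1-p)^{k'}p^{k''}$. By the chain rule and the data processing inequality, the entropy of $\eta'$ relative to the Poisson law of intensity $1-p$ is at most
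\[
 \Ent_n(\eta)+\E|\eta\setminus\eta'|\log\frac1p+\E|\eta'|\log\frac1{1-p}.
\]
That law has density $e^{pn^d}(1-p)^{|\eta'|}$ with respect to the Poisson law of unit intensity. Adding the expected logarithm of this density gives the result.
\end{proof}

We also need the stationary form of a standard property of Wasserstein geodesics, see \cite[Section~7.2]{AGS}.

\begin{lemma}[Non-branching]\label{lem:branch}
Let $(x,y,a)$ be an optimal coloured matching and let $0<r<1$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If a coloured matching $(\tilde x,u,a)$ satisfies $[\tilde x]\sim[x]$, $[u,a]\sim[x_r,a]$ and $\|u-\tilde x\|\leq r\|y-x\|$, then it has the law of $[x,x_r,a]$.
\item The matching $[x,y]$ is almost surely a measurable function of $[x_r]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Glue the two matchings in (a) along $[u,a]\sim[x_r,a]$, so that $u=x_r$. Expanding the squares gives
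\[
 \frac{\|x_r-\tilde x\|^2}{r}+\frac{\|y-x_r\|^2}{1-r}
 =\|y-\tilde x\|^2+\frac{1-r}{r}\|x-\tilde x\|^2.
\]
The left-hand side is at most $\|y-x\|^2$, while $\|y-\tilde x\|\geq\|y-x\|$ by optimality. Thus $\tilde x=x$, which proves (a). For (b), glue two copies of $[x,y]$ along $[x_r]$. The same computation shows that they coincide, and they are conditionally independent given $[x_r]$.
\end{proof}

\subsection{Optimization in large boxes}

For a bounded open convex set $D\subset\R^m$, let $\Ent_D(X)$ be the relative entropy of the law of $X$ with respect to the uniform law on $D$.

\begin{lemma}\label{lem:finite}
Any three probability measures on $D$ have a coupling $(X,Y_0,Y_1)$ such that both pairs $(X,Y_i)$ are optimal for the quadratic cost and, for all $\lambda\in(0,1)$,
\begin{align}
 \Ent_D((1-\lambda)Y_0+\lambda Y_1)&\leq(1-\lambda)\Ent_D(Y_0)+\lambda\Ent_D(Y_1),\label{eq:fin1}\\
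 \Ent_D((1-\lambda)X+\lambda Y_0)&\leq\Ent_D(X)+m\log\frac1{1-\lambda}.\label{eq:fin2}
\end{align}
\end{lemma}

\begin{proof}
Suppose first that $X$ has a density, and take for $Y_i=\nabla\phi_i(X)$ its images under the Brenier maps. Then \eqref{eq:fin1} is \cite[Proposition~9.3.9]{AGS}. On a Borel set $D'\subset D$ carrying the law of $X$, the map $G=(1-\lambda)\mathrm{Id}+\lambda\nabla\phi_0$ takes values in $D$ and satisfies $|G(x)-G(x')|\geq(1-\lambda)|x-x'|$, by monotonicity. So $G$ is injective on $D'$, and it sends Lebesgue measure on $D'$ to a measure of density at most $(1-\lambda)^{-m}$. Since injective maps preserve relative entropy, \eqref{eq:fin2} follows.

If $X$ has no density, \eqref{eq:fin2} is void. Approximate its law by absolutely continuous laws on $D$, and take a weak limit of the corresponding triples. Optimality of the pairs passes to the limit, and so does \eqref{eq:fin1}, by lower semicontinuity.
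\end{proof}

\begin{lemma}\label{lem:box}
Let $(x,u_0,u_1,a)$ be an array with $\|u_i-x\|<\infty$. There is an array $(\tilde x,\tilde u_0,\tilde u_1,a)$ such that
\[
 [\tilde x,a]\sim[x,a],\qquad[\tilde u_i,a]\sim[u_i,a],\qquad
 \|\tilde u_i-\tilde x\|\leq\|u_i-x\|\qquad(i=0,1),
\]
and, for all $\lambda\in(0,1)$,
\begin{align}
 \Es[(1-\lambda)\tilde u_0+\lambda\tilde u_1,a]&\leq(1-\lambda)\Es[u_0,a]+\lambda\Es[u_1,a],\label{eq:box1}\\
 \Es[(1-\lambda)\tilde x+\lambda\tilde u_0,a]&\leq\Es[x,a]+d\log\frac1{1-\lambda}.\label{eq:box2}
\end{align}
\end{lemma}

\begin{proof}
Keep only the atoms whose three positions lie in $\Lambda_n$. Since the intensity measure is $\mathrm dx\otimes m$, dominated convergence shows that their expected number is $n^d-o(n^d)$. Let $\eta$ be one of $[x,a]$, $[u_0,a]$, $[u_1,a]$, and let $\eta_n$ be the corresponding projection of the retained atoms. It is obtained from $\eta|_{\Lambda_n}$ by deleting $o(n^d)$ points on average. Lemma~\ref{lem:delete}, with $n\to\infty$ and then $p\to0$, gives
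\begin{equation}\label{eq:truncated}
 \limsup_{n\to\infty}n^{-d}\Ent_n(\eta_n)\leq\Es(\eta).
\end{equation}
Let $U_n$ be uniform on $\Lambda_n$ and independent of everything else. For a compact set $K$, the expected number of points of $\eta\setminus\eta_n$ in $K+U_n$ is at most $|K|\,\mathbb P(K+U_n\not\subset\Lambda_n)+|K|\,o(1)$. As $\eta-U_n\sim\eta$, it follows that
\begin{equation}\label{eq:marginal}
 \eta_n-U_n\longrightarrow\eta\quad\text{in law}.
\end{equation}

List the retained atoms in uniformly random order. Their colours form a random word $w\in\bigcup_{k\geq0}A^k$, whose law we denote by $q_n$. Given $w$, of length $|w|$, the three lists of positions are random vectors in the convex set $D_w=\Lambda_n^{|w|}\subset\R^{d|w|}$. Listing a configuration in uniformly random order preserves relative entropy, because forgetting the order undoes it. For the Poisson process, the list of positions given the word is uniform on $D_w$. Therefore
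\begin{equation}\label{eq:words}
 \Ent_n(\eta_n)=c_n+\sum_wq_n(w)\,\Ent_{D_w}(\text{list of positions of }\eta_n\text{ given }w).
\end{equation}
Here $c_n$ is the entropy of $q_n$ relative to the law of the Poisson word, and it is the same for the three projections. For any other random list whose word has law $q_n$, symmetric or not, the resulting configuration satisfies \eqref{eq:words} with ``$\leq$'', by data processing.

For each $w$, replace the joint conditional law of the three lists by the coupling of Lemma~\ref{lem:finite}, and then forget the order. This defines a finite point process $\tilde M_n$ with atoms $(\tilde x,\tilde u_0,\tilde u_1,a)$. The laws of the three projections $\eta_n$ are unchanged, and optimality gives
\[
 \E\sum_{\tilde M_n}|\tilde u_i-\tilde x|^2\leq n^d\|u_i-x\|^2.
\]
Sum \eqref{eq:fin1} and \eqref{eq:fin2} over $w$ with the weights $q_n(w)$. By \eqref{eq:words} and $\E|w|\leq n^d$, the projections of $\tilde M_n$ satisfy
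\begin{equation}\label{eq:finite-volume}
\begin{aligned}
 \Ent_n[(1-\lambda)\tilde u_0+\lambda\tilde u_1,a]&\leq(1-\lambda)\Ent_n[\tilde u_0,a]+\lambda\Ent_n[\tilde u_1,a],\\
 \Ent_n[(1-\lambda)\tilde x+\lambda\tilde u_0,a]&\leq\Ent_n[\tilde x,a]+dn^d\log\frac1{1-\lambda}.
\end{aligned}
\end{equation}

The intensity measure of $\tilde M_n-U_n$ is at most $\mathrm dx\otimes m_n$, where $m_n=n^{-d}\,\E\sum_{\tilde M_n}\delta_{(v,a)}$. Lemma~\ref{lem:compact} thus provides a subsequential limit, which is stationary because of the uniform shift. By \eqref{eq:marginal}, its three projections have the required laws. In particular it is an array, and it satisfies the required cost bounds. Finally, \eqref{eq:box1} and \eqref{eq:box2} follow from \eqref{eq:finite-volume}, \eqref{eq:truncated} and Lemma~\ref{lem:local}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:colour}}

To prove (a), fix $r\in(t,1)$ and apply Lemma~\ref{lem:box} with $u_0=u_1=x_r$. By Lemma~\ref{lem:branch}(a), we have $[\tilde x,\tilde u_0,a]\sim[x,x_r,a]$. Taking $\lambda=t/r$ in \eqref{eq:box2} gives
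\[
 \Es[x_t,a]\leq\Es[x,a]+d\log\frac1{1-t/r},
\]
and we let $r\to1$.

To prove (b), glue $M_0$ and $M_1$ along $[x,a]$. For $r\in(0,1)$, apply Lemma~\ref{lem:box} with $u_i=(1-r)x+ry_i$, and denote the resulting array by $N_r$. Again by Lemma~\ref{lem:branch}(a),
\begin{equation}\label{eq:pairs}
 [\tilde x,\tilde u_i,a]\sim[x,(1-r)x+ry_i,a],\qquad i=0,1.
\end{equation}
Part (a), applied to the reversed matchings $(y_i,x,a)$, gives $\Es[u_i,a]\leq\Es[y_i,a]+d\log(1/r)$. Hence, by \eqref{eq:box1},
\[
 \Es[(1-\lambda)\tilde u_0+\lambda\tilde u_1,a]\leq(1-\lambda)\Es[y_0,a]+\lambda\Es[y_1,a]+d\log\frac1r.
\]
Lemma~\ref{lem:compact} gives a sequence $r\to1$ along which $N_r$ and all its projections converge in law. By \eqref{eq:pairs}, the two pair projections of the limit have the laws of $M_0$ and $M_1$. Lower semicontinuity of $\Es$ completes the proof.\qed

\section{Recovering an optimal matching from a sparse sample}\label{sec:sparse}

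In the following theorem, the target law is arbitrary, subject only to the finite cost implicit in the word optimal.

\begin{theorem}[Determination by a sparse sample]\label{thm:sparse}
Let $M$ be an optimal matching whose source $\xi$ has finite specific entropy, and let $\varepsilon\in(0,1)$. Select each pair of $M$ independently with probability $\varepsilon$. Then $M$ is almost surely a measurable function of $\xi$ and of the selected pairs.
\end{theorem}

We show first that the displacements carry no entropy once the source is known, and then that colours with no entropy can be recovered from a sample. The same two facts give Theorem~\ref{thm:convex}(ii).

\subsection{The entropy of the colours}

Let $(x,a)$ be an array with $\Es[x]<\infty$, and put $\xi=[x]$. Since $\xi$ is simple, we may write $a_x$ for the colour of $x\in\xi$. Let $h_n(a\mid x)$ be the conditional Shannon entropy of $(a_x)_{x\in\xi\cap\Lambda_n}$ given $\xi|_{\Lambda_n}$. The chain rule reads $\Ent_n[x,a]=\Ent_n[x]+n^d\log|A|-h_n(a\mid x)$. Thus $h(a\mid x)=\lim n^{-d}h_n(a\mid x)$ exists, and
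\begin{equation}\label{eq:chain}
 \Es[x,a]=\Es[x]+\log|A|-h(a\mid x).
\end{equation}
If $q_x$ is a probability on $A$ depending only on $x$ and $\xi|_{\Lambda_n}$, Gibbs' inequality gives
\begin{equation}\label{eq:Gibbs}
 h_n(a\mid x)\leq\E\sum_{x\in\xi\cap\Lambda_n}\log\frac1{q_x(a_x)}.
\end{equation}
Let $h(a)$ be the Shannon entropy of the colour of a typical point, that is, of the marginal of $m$ on $A$. Choosing this marginal for $q_x$, we obtain
\begin{equation}\label{eq:colour-bound}
 0\leq h(a\mid x)\leq h(a).
\end{equation}

\begin{lemma}\label{lem:function}
If $\Es[x]<\infty$ and $[x,a]$ is almost surely a function of $[x]$, then $h(a\mid x)=0$.
\end{lemma}

\begin{proof}
Under the Palm law, let $q_R(\,\cdot\mid\xi)$ be the conditional law of the colour at the origin given the points in the ball $B_R$, and let $e_R$ be the corresponding conditional entropy. That colour is a function of $\xi$ by footnote~\ref{fn:Palm}, so $e_R\to0$ as $R\to\infty$, by martingale convergence. In \eqref{eq:Gibbs}, take $q_x=q_R(\,\cdot\mid\xi-x)$ when $x+B_R\subset\Lambda_n$, and the uniform law otherwise. Campbell's theorem gives $h_n(a\mid x)\leq n^de_R+o(n^d)$.
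\end{proof}

\begin{lemma}\label{lem:zero}
Let $(x,y)$ be an optimal matching with $\Es[x]<\infty$. Let $g$ be a Borel map from $\R^d$ to a finite set, and put $a=g(y-x)$. Then $h(a\mid x)=0$.
\end{lemma}

\begin{proof}
Fix $t\in(0,1)$. By \eqref{eq:MCP} without colours, $\Es[x_t]<\infty$. By Lemma~\ref{lem:branch}(b), $[x_t,a]$ is a function of $[x_t]$, so $h(a\mid x_t)=0$ by Lemma~\ref{lem:function}. Inserting \eqref{eq:chain} in both sides of \eqref{eq:MCP}, now with colours, we find
\[
 h(a\mid x)\leq\Es[x]-\Es[x_t]+d\log\frac1{1-t}.
\]
As $t\to0$, the process $[x_t]$ converges in law to $[x]$. Hence $\liminf\Es[x_t]\geq\Es[x]$, and the result follows.
\end{proof}

Given an array $(x,a)$ and $\varepsilon\in(0,1)$, attach to its points independent labels $\ell_x$, uniform on $(0,1)$. Define the \emph{sampled colour} $b\in A\cup\{*\}$ by $b_x=a_x$ if $\ell_x<\varepsilon$, and $b_x=*$ otherwise.

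\begin{lemma}\label{lem:pinning}
If $\Es[x]<\infty$ and $h(a\mid x)=0$, then $[x,a]$ is almost surely a function of $[x,b]$.
\end{lemma}

\begin{proof}
Work under the conditional law of the colours given $\xi$ and the labels. This law depends only on $\xi$. For $x\in\xi$, let $k_x$ be the entropy, under this law, of $a_x$ given
\[
 (a_{x'}:\ x'\in\xi,\ x'\neq x,\ \ell_{x'}<\varepsilon).
\]
Note that $k_x$ does not depend on $\ell_x$. Apply the chain rule to the colours in $\Lambda_n$, in the order of increasing labels. If $\ell_x<\varepsilon$, every predecessor of $x$ belongs to the family displayed above. Since conditioning reduces entropy,
\[
 h_n(a\mid x)\geq\E\sum_{x\in\xi\cap\Lambda_n}\mathbf 1_{\{\ell_x<\varepsilon\}}k_x
 =\varepsilon\,\E\sum_{x\in\xi\cap\Lambda_n}k_x
 =\varepsilon n^d\,\E\sum_{x\in\xi\cap\Lambda_1}k_x,
\]
where the last equality holds by stationarity. The left-hand side is $o(n^d)$, so almost surely $k_x=0$ for every $x\in\xi$. Thus the conditional law of each $a_x$ given $[x,b]$ is a Dirac mass.
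\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
Let $(g_j)$ be a sequence of finite-valued Borel maps which separates the points of $\R^d$. Apply Lemmas~\ref{lem:zero} and~\ref{lem:pinning} to each of them, with the same labels. All the values $g_j(y-x)$, and hence all the displacements, are functions of $\xi$ and of the selected pairs.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:convex}(ii)}

Let $(x,y_0,y_1)$ be an array such that both matchings $[x,y_i]$ are optimal and $\Es[x]<\infty$. We may assume that $\Es[y_0]$ and $\Es[y_1]$ are finite. Fix $\delta>0$, and choose a Borel map $g:\R^d\to\R^d$ with finitely many values such that
\begin{equation}\label{eq:quantize}
 \|g(y_i-x)-(y_i-x)\|\leq\delta,\qquad i=0,1.
\end{equation}
Colour the atoms by $a=(g(y_0-x),g(y_1-x))$. By Lemma~\ref{lem:zero} and subadditivity of Shannon entropy, $h(a\mid x)=0$. Let $b$ be the sampled colour, where $\varepsilon$ is so small that $h(b)\leq\delta$. This is possible because $b$ ranges over a fixed finite set and equals $*$ with probability $1-\varepsilon$. By Lemma~\ref{lem:pinning}, there are measurable maps $\Psi_0,\Psi_1$ such that, almost surely,
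\begin{equation}\label{eq:decode}
 \bigl\{(x,g(y_i-x))\bigr\}=\Psi_i([x,b]),\qquad i=0,1,
\end{equation}
where the set on the left runs over all atoms.

Apply Proposition~\ref{prop:colour}(b) to the optimal coloured matchings $[x,y_0,b]$ and $[x,y_1,b]$. We obtain an array $(x,\tilde y_0,\tilde y_1,b)$ with $[x,\tilde y_i,b]\sim[x,y_i,b]$ and
\[
 \Es[\tilde y_\lambda,b]\leq(1-\lambda)\Es[y_0,b]+\lambda\Es[y_1,b]<\infty.
\]
Then $\Es[\tilde y_\lambda]$ is finite by data processing, and \eqref{eq:chain} and \eqref{eq:colour-bound} give
\begin{equation}\label{eq:almost}
 \Es[\tilde y_\lambda]\leq(1-\lambda)\Es[y_0]+\lambda\Es[y_1]+\delta.
\end{equation}

Glue the new array to the original one along $[x,b]$. Each identity in \eqref{eq:decode} is an almost sure property of $[x,y_i,b]$, so it also holds with $\tilde y_i$ in place of $y_i$. As $[x]$ is simple, we get $g(\tilde y_i-x)=g(y_i-x)$ for every atom. Since \eqref{eq:quantize} holds for $\tilde y_i$ as well, $\|\tilde y_i-y_i\|\leq2\delta$, and therefore $\|\tilde y_\lambda-y_\lambda\|\leq2\delta$. Thus $[\tilde y_\lambda]$ converges in law to $[y_\lambda]$ as $\delta\to0$. Lower semicontinuity in \eqref{eq:almost} yields \eqref{eq:convex}.\qed

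\section{Three counterexamples}\label{sec:counter}

We close by showing that the literal transcription of Brenier's theorem is false. Absolute continuity in bounded windows cannot replace finite specific entropy, and both conclusions of Theorem~\ref{thm:main} may fail for other targets. The second example also shows that the sample in Theorem~\ref{thm:sparse} is needed.

\begin{proposition}[Failure of maps and of uniqueness]\label{prop:counter}
\leavevmode
\begin{enumerate}[label=\textup{(\roman*)}]
\item For $d\geq3$, there is $P\in\Ps$ with $W_2(P,\Pi)<\infty$, absolutely continuous with respect to $\Pi$ in every bounded window, such that no matching from $P$ to $\Pi$ is induced by a map.
\item For $d\geq3$, there is an ergodic $Q\in\Ps$ with $\Es(Q)<\infty$ and $W_2(\Pi,Q)<\infty$, such that no matching from $\Pi$ to $Q$ is induced by a map.
\item For $d=1$, there are two ergodic laws of finite specific entropy which admit two optimal matchings with different laws.
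\end{enumerate}
\end{proposition}

\begin{proof}
The first two examples are bounded stationary perturbations of the lattice $U+\Z^d$, with $U$ uniform on $[0,1]^d$. They are at finite distance from $\Pi$ by Remark~\ref{rem:examples}.

(i) Let $\zeta^j$, $j\geq1$, be independent fields on $\Z^d$, independent of $U$, where $\zeta^j$ is $2^j\Z^d$-periodic and takes independent uniform values in $[0,1]^d$ on a period. Let $P$ be the law of
\[
 \xi=\Bigl\{U+k+\sum_{j\geq1}2^{-j}\zeta^j_k:\ k\in\Z^d\Bigr\}.
\]
Only finitely many indices can contribute to a bounded window, and they are distinct modulo $2^j$ for large $j$. The corresponding points therefore have a joint density, which gives local absolute continuity.

On the other hand, $\xi-2^je_1\to\xi$ almost surely. By stationarity and approximation by continuous functions, $f(\xi-2^je_1)\to f(\xi)$ in $L^2$ for every bounded Borel $f$. Suppose that a map sends $\xi$ to a Poisson process, and let $f(\xi)$ be the indicator that the image has no point in $\Lambda_1$. Then $f(\xi-2^je_1)$ and $f(\xi)$ are independent with the same non-degenerate law, a contradiction.

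(ii) Let $Q$ be the law of $\{U+k+\zeta_k:k\in\Z^d\}$, where the $\zeta_k$ are independent and uniform on $[-1/10,1/10]^d$. It is ergodic. Its correlation functions satisfy $\rho_k\leq5^{dk}$, so $\Es(Q)<\infty$. By the law of large numbers, the average of $e^{2\pi\mathrm i\,y\cdot e_1}$ over the points $y$ in $\Lambda_n$ tends to a nonzero constant multiple of $e^{2\pi\mathrm i\,U\cdot e_1}$. This is a non-constant function of the configuration which is invariant under translation by $e_1$. A map from $\Pi$ to $Q$ would produce such a function of the Poisson process, which is mixing.

(iii) Let $\delta=1/100$, and let $\alpha$ be the $3$-periodic sequence with $(\alpha_0,\alpha_1,\alpha_2)=(2\delta,-\delta,-\delta)$. Take $U$ uniform on $[0,3]$ and $\zeta_k$ uniform on $[-\delta,\delta]$, all independent. Let $P^\pm$ be the law of $\{U+k\pm\alpha_k+\zeta_k:k\in\Z\}$. As in (ii), both laws are ergodic and have finite specific entropy.

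An optimal matching from $P^+$ to $P^-$ is increasing. Otherwise, for some $R$, there would be a positive intensity of crossings between pairs whose sources are within distance $R$. Give these crossings independent uniform labels, and undo those whose label is smallest among the crossings sharing a pair with them. This preserves stationarity and both marginals, and it lowers the cost.

The point of index $k$ is therefore matched to the point of index $k+j$, for a random integer $j$. Its displacement is
\[
 c-(\alpha_k+\alpha_{k+j})+\zeta'_{k+j}-\zeta_k,
\]
where $c$ is random but does not depend on $k$, and $\zeta'$ is the noise of the target. Almost surely, $\zeta$ and $\zeta'$ have average zero along each residue class modulo $3$. So the spatial mean of the squared displacement is at least $\frac13\sum_{k=0}^2(\alpha_k+\alpha_{k+j})^2$. This equals $8\delta^2$ if $j\equiv0\pmod 3$, and $2\delta^2$ otherwise. By the ergodic theorem, $W_2^2(P^+,P^-)\geq2\delta^2$. Equality is attained by the two matchings
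\[
 \bigl\{(U+k+\alpha_k+\zeta_k,\ U+k-\alpha_{k+j}+\zeta_k):k\in\Z\bigr\},\qquad j=\pm1.
\]
The displacement $2\delta$ occurs at $k\equiv1$ when $j=1$, and at $k\equiv2$ when $j=-1$. The residue of $k$ can be read from the source configuration, since the mean gaps along the three classes are $1-3\delta$, $1$ and $1+3\delta$. Hence the two matchings have different laws.
\end{proof}

\end{document}
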